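\documentclass[10pt]{article}
\usepackage{amsthm,amsmath,amssymb,cite}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[thm]{Example}
\newtheorem{remark}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{{\rm KL}}

\title{A Uniform Stirling Formula for\\ Marginal Likelihood Integrals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Asymptotic formulas for the marginal likelihood of a singular model depend on the true distribution, which is unknown. We prove a formula that refers only to the data. For every polynomial discrete model with $d$ parameters, the marginal likelihood of every table, of every sample size, is within a factor $e^{\eps}$ of a weighted sum of $O(\log^{2d}(1/\eps))$ values of the likelihood. The nodes are algebraic functions of the counts, and the weights are products of such functions and their logarithms. Analogous formulas hold for analytic and Gaussian models. In general, no criterion of BIC type attains even bounded error. As a consequence, we obtain Watanabe's expansion, with a random learning coefficient, for true distributions which lie outside the model or move with the sample size.\\
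\noindent {\bf Keywords:} marginal likelihood, uniform approximation, learning coefficient, preparation theorem, quadrature
\end{abstract}

\section{Introduction}

Bayesian model selection asks for the value of an integral at the data that were observed. For singular models, the available theory describes instead how this integral behaves when ever more data are drawn from a fixed distribution. The aim of this paper is to answer the first question, by an approximation which is valid for all data at once.

A discrete model consists of a set $\Omega\subset\R^d$, a map $p:\Omega\to\Delta_{k-1}$ to the probability simplex, and an integrable prior density $\varphi\ge0$ on $\Omega$. For a table of counts $u\in\N^k$ with total $N$, we write
$$
L(u,\omega)=\prod_{i=1}^k p_i(\omega)^{u_i},\qquad \hat L(u)=\sup_\Omega L(u,\omega),\qquad Z(u)=\int_\Omega L(u,\omega)\varphi(\omega)\,d\omega,
$$
where $0^0=1$. Suppose the model is analytic and compact, and $u$ is sampled from a positive distribution $q$ in the model. Watanabe \cite{W} proved that
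\begin{equation}\label{eq:W}
\log Z(u)=\log\hat L(u)-\lambda\log N+(\theta-1)\log\log N+O_P(1).
\end{equation}
Lin \cite{Lin} identified $(2\lambda,\theta)$ with the real log canonical threshold of the ideal $\langle p(\omega)-q\rangle$ and developed methods for computing it.

As Lin points out \cite[\S5]{Lin}, it is not clear how to apply (\ref{eq:W}) to a given table. The pair $(\lambda,\theta)$ is a discontinuous function of the unknown $q$, and substituting the maximum likelihood distribution tends to return the generic value. The singular BIC of Drton and Plummer \cite{DP} avoids this circularity by averaging over submodels. Its error is $O_P(1)$ when $q$ is a fixed generic point of one of them. The guarantee for WBIC \cite{WBIC} also concerns a fixed $q$. Neither result controls the error uniformly over tables near a singularity, tables with sparse cells, or tables far from the model. The exact algorithms of \cite{LSX} for mixture models apply to all tables, but their cost grows with $N$.

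For a single coin with uniform prior, Stirling's formula gives what one would like to have in general. Uniformly in $u\in\N^2$,
$$
Z(u)\asymp\sqrt{\frac{(u_1+1)(u_2+1)}{(N+1)^3}}\;\hat L(u).
$$
This is the likelihood at an algebraic point, multiplied by an algebraic weight. Our main theorem says that every model has a formula of this kind, to any accuracy, if we allow several points and logarithmic factors.

The word \emph{tame} may be read throughout as ``semialgebraic'', or throughout as ``globally subanalytic''. A model is tame if $\Omega$, $p$ and $\varphi$ are. The first reading covers polynomial and rational models, and the second covers analytic models on compact semianalytic sets. A \emph{weight of degree $m$} is a function
$$
W=A\,\log B_1\cdots\log B_m,\qquad A\ge0,\quad B_l\ge e,
$$
where $A,B_1,\dots,B_m$ are tame. Tame functions need not be continuous, so a weight may be supported on any tame set.

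\begin{thm}\label{thm:main}
For every tame model there is a constant $C$ with the following property. For each $0<\eps<\frac12$, there exist $M\le C\log^{2d}(1/\eps)$ tame maps $\omega_j:\R^k\to\Omega$ and weights $W_j$ on $\R^k$ of degree at most $d$, such that
\begin{equation}\label{eq:main}
e^{-\eps}Z(u)\;\le\;\sum_{j=1}^M W_j(u)\,L\big(u,\omega_j(u)\big)\;\le\;e^{\eps}Z(u)\qquad\mbox{for all }u\in\N^k.
\end{equation}
The pairs $(\omega_j,W_j)$ arise by specializing a real vector $\tau$ in finitely many pairs $(\omega(u,\tau),W(u,\tau))$ of tame maps and weights which do not depend on $\eps$.
\end{thm}

No true distribution appears in this statement, and no table is excluded. For fixed $\eps$, it gives one finite closed formula for $\log Z(u)$ with error at most $\eps$. For $\eps=N^{-a}$, it gives relative error $O(N^{-a})$ on all tables of size $N$, with $O((\log N)^{2d})$ terms. For a polynomial model, each term is evaluated by a bounded number of arithmetic operations, comparisons, logarithms, exponentials, and extractions of real roots of polynomials of bounded degree. The number of such operations needed for a given accuracy is therefore independent of the sample size. Theorem \ref{thm:general} extends the result to Gaussian models and other exponential integrals. We do not estimate $C$, and we make no claim that the construction is practical for large $d$.

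One might hope that the maximum likelihood estimate could serve as the only node, provided that the penalty adapts to the data. Our second theorem shows that it cannot.

\begin{thm}\label{thm:noBIC}
There is a polynomial model with $d=1$, $k=2$ and uniform prior such that, for every finite sum $W$ of subanalytic weights,
$$
\max_u\big|\log Z(u)-\log\hat L(u)-\log W(u)\big|\;\ge\;\tfrac18\log N-O(\log\log N).
$$
The maximum is over tables of size $N$ for which $u/N$ lies in the model.
\end{thm}

This rules out, in particular, every version of (\ref{eq:W}) in which a rational $\lambda$ and a positive integer $\theta$ are selected by finitely many polynomial tests on the data.

Because (\ref{eq:main}) holds for all tables, we may substitute any random table into it. Call a tame model \emph{proper} if $\Omega$ is compact, $p$ is continuous, and the interior in $\R^d$ of the set $\{\varphi\,p_1\cdots p_k>0\}$ is dense in $\Omega$.

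\begin{thm}\label{thm:random}
Consider a proper tame model and a tame path $q:[1,\infty)\to\Delta_{k-1}$, for instance a constant one. Let $u_N$ be multinomial with $N$ trials and probabilities $q(N)$. The $u_N$ can be realized on one probability space so that, almost surely,
$$
\log Z(u_N)=\log\hat L(u_N)-\lambda\log N+(\theta-1)\log\log N+\eta+o(1).
$$
Here $\lambda,\theta,\eta$ are random variables which do not vary with $N$, and $(\lambda,\theta)$ takes finitely many values in $\Q_{\ge0}\times\{1,\dots,d+1\}$.
\end{thm}

We assume nothing about the position of $q$ relative to the model. For a fixed $q$ outside the model, Watanabe \cite{W2} extended his theory under a renormalizability condition and analyzed an example where that condition fails. Nagayasu and Watanabe \cite{NW} studied the case of several optimal distributions. Example \ref{ex:random} shows that $\lambda$ can be random even when the optimal distribution is unique.

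Our proof integrates one variable at a time, using the preparation theorem of Parusi\'nski \cite{P} and Lion and Rolin \cite{LR}. This strategy comes from Denef's work on $p$-adic integrals \cite{Den}, and it was developed over the reals in \cite{LR2,CLR,CM}. The closest result there is due to Cluckers, Comte, Rolin and Servi \cite{CCRS}, who express parametric integrals of powers $f^s$ by series that are meromorphic in one exponent $s$. Our problem is to control the relative error when several exponents tend to infinity at unrelated rates. Preparing the $p_i$ does not suffice for this, since a large power of a unit is no longer a unit. We prepare the \emph{score} as well, that is, the derivative of $\log L$, which is tame jointly in the parameter and the data. The exponential convergence comes from Gauss rules on geometric meshes, a standard device in numerical analysis \cite{Sch}. Related polylogarithmic parametrizations of tame sets appear in \cite{Y,BN}.

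Section \ref{sec:prep} analyzes the integrand as a function of one variable. Theorem \ref{thm:main} is proved in Section \ref{sec:quad}, and Theorem \ref{thm:random} in Section \ref{sec:learn}. In Section \ref{sec:app}, we prove Theorem \ref{thm:noBIC} and find an explicit data-dependent penalty for the mixture model studied in \cite{Lin}.

We end with some conventions. We use freely the basic facts about tame sets: cell decomposition, tame choice, analyticity off a set of lower dimension, and Puiseux expansion in one variable \cite{vdD,DM}. The letters $C$ and $c$ denote positive constants which may change from line to line, and $F\asymp G$ means $cG\le F\le CG$. In Sections \ref{sec:prep} and \ref{sec:quad}, all constants are independent of the parameters $z$ and the accuracy $\eps$.

\section{Preparation of the Score}\label{sec:prep}

In this section, we cut a one-dimensional domain of integration into boundedly many intervals. On each of them, the integrand is either steep or close to a monomial whose exponent comes from a finite list.

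We need a class of integrands which is stable under tame substitutions. Fix $u^0\in\R^k$, and let $z=(u,s)$, where $u\in\R^k$ and $s$ is a tuple of further real parameters. We call $z$ \emph{admissible} if $u\in u^0+\Z^k$. A \emph{kernel} is a function
$$
L(z,\omega)=e^{f(z,\omega)}\prod_{i=1}^kP_i(z,\omega)^{u_i}
$$
where $f$ and $P_i>0$ are tame and defined everywhere. In this section, $\omega$ is a single variable $x$.

A \emph{band} is a set of the form
$$
\{(z,x): z\in X,\ \alpha(z)<y<\beta(z)\},\qquad y=\pm(x-x_0(z)),
$$
where the sign is fixed, the base $X$ and the functions $x_0,\alpha,\beta$ are tame, and $0\le\alpha<\beta\le\infty$.

\begin{thm}[Preparation]\label{thm:prep}
Let finitely many tame functions of $(z,x)$ be given on a tame set $Y$. Then $Y$ is the disjoint union of a tame set with finite fibers over $z$ and finitely many bands. On each band, each of the functions has the form
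\begin{equation}\label{eq:prep}
a(z)\,y^{r}\,V(\psi(z,y)),\qquad \psi=\big(a_1(z)y^{r_1},\dots,a_n(z)y^{r_n}\big).
\end{equation}
Here $a,a_j$ are tame, $r,r_j$ are rational, $\psi$ is bounded on the band, and $V$ is positive and analytic near the closure of the image of $\psi$.
\end{thm}

The subanalytic case is due to \cite{P,LR}; we follow the statement in \cite[Theorem 2.4]{CM}. Miller \cite{Mil} proved the theorem for every Weierstrass system, and the system of algebraic analytic functions gives the semialgebraic case.

Let $D$ be a common denominator of all exponents that occur. On a band, we use the coordinate $t=\log y$, which ranges over $J=(\log\alpha,\log\beta)$. Primes denote derivatives in $t$. Let $J_\delta$ be the open $\delta$-neighborhood of $J$ in the complex plane, and put
$$
\rho(t)=(\alpha/y)^{1/D}+(y/\beta)^{1/D}.
$$
Thus $\rho\le2$ and $\int_J\rho\,dt\le2D$. Passing to a smaller band can only increase $\rho$.

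\begin{lem}\label{lem:unit}
In (\ref{eq:prep}), let $h(t)=\log V(\psi(z,e^t))$. There is a constant $0<\delta<1$ such that the following hold.
\begin{enumerate}
\item[a.] The function $h$ extends holomorphically to $J_\delta$, where $|h|,|h'|\le C$.
\item[b.] On $J$, we have $|h'|\le C\rho$.
\item[c.] If $t\in J$ and $\rho(t)\le\delta$, then $h(t+w)$ extends holomorphically to the strip $|{\rm Re}\,w|<1$. There it has period $2\pi iD$ and satisfies $|h(t+w)-h(t)|\le C\rho(t)$.
\end{enumerate}
\end{lem}
\begin{proof}
The closure of the image of $\psi$ is compact. Hence $\log V$ extends holomorphically to a complex neighborhood of it of fixed radius, where it is bounded together with its gradient.

If $r_j>0$, letting $y\to\beta$ in the bound for $\psi$ shows that $|a_jy^{r_j}|\le C(y/\beta)^{r_j}\le C\rho$. If $r_j<0$, we let $y\to\alpha$ and reach the same conclusion. Now regard $\psi$ as an entire function of $t$, with period $2\pi iD$. For $t\in J$ and $|{\rm Re}\,w|\le1$, we get
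$$
|\psi(t+w)-\psi(t)|\le C\rho(t)\min(|w|,1),\qquad|\psi'(t+w)|\le C\rho(t).
$$
If $|w|$ or $\rho(t)$ is small, the segment from $\psi(t)$ to $\psi(t+w)$ therefore lies in the above neighborhood. All three claims follow.
\end{proof}

\begin{prop}\label{prop:types}
Let $L$ be a kernel and $W=A\prod_{l=1}^m\log B_l$ a weight in $(z,x)$. There are finitely many disjoint bands in $\{W>0\}$ which cover all but finitely many points of its fiber over each admissible $z$, and which have the following properties. On each band, put $\Phi=\log(yLA)$ and $b_l=\log B_l$. There is a function $v(t)=a(z)e^{rt}$, with $a\ge0$ tame and $r\in\Q$, such that $\Phi$ and the $b_l$ extend holomorphically to $J_\delta$ with
\begin{equation}\label{eq:holo}
|\Phi'(w)|\le C\big(1+v({\rm Re}\,w)\big),\qquad|b_l'(w)|\le C.
\end{equation}
On $J$, each $b_l'$ differs from a constant by $O(\rho)$. Moreover, each band is of one of two types.
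\begin{enumerate}
\item[i.] \emph{Steep:} $v\ge1$, the sign of $\Phi'$ is constant, and $|\Phi'|\ge cv$ on $J$.
\item[ii.] \emph{Monomial:} $v\le C$ and $\Phi'=\kappa+O(\rho)$ on $J$, where $\kappa\in\R$ does not depend on $z$.
\end{enumerate}
\end{prop}
\begin{proof}
Let $\ell=\log L$. Outside a tame set with finite fibers, the score
$$
\frac{\partial\ell}{\partial x}=\frac{\partial f}{\partial x}+\sum_i\frac{u_i}{P_i}\frac{\partial P_i}{\partial x}
$$
exists and is a tame function of $(z,x)$. Apply Theorem \ref{thm:prep} on $\{A>0\}$ to the score, to $f$ and $A$, and to all the $P_i$ and $B_l$. After splitting the base according to a sign, we have on each band
$$
\ell'=\pm v\,e^{h},\qquad\Phi'=\ell'+\gamma+O(\rho).
$$
Here $v=a(z)e^{rt}$ with $a\ge0$, the function $h$ is as in Lemma \ref{lem:unit}, and $\gamma-1$ is the exponent of $y$ in $A$. That lemma gives the holomorphic extensions, the bounds (\ref{eq:holo}), and the claim about $b_l'$. These properties pass to smaller bands.

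Choose a large constant $K\ge1$. Since $v$ is monotone in $t$, the sets $\{v>K\}$ and $\{v\le K\}$ are finite unions of bands, up to finite fibers. If $K$ is large enough, the bands in $\{v>K\}$ are steep.

Consider a band in $\{v\le K\}$, and let $\alpha,\beta,\rho$ now refer to it. If $r>0$, then $v\le K(y/\beta)^r\le K\rho$. If $r<0$, then $v\le K(\alpha/y)^{-r}\le K\rho$. In both cases the band is monomial with $\kappa=\gamma$.

It remains to treat $r=0$, where the fibers are those of the original band and $|\ell'|\le C$. Over the tame set of $z$ for which $\rho>\delta$ on all of $J$, we have $\ell'=O(\rho)$, and again $\kappa=\gamma$. For the other $z$, take any $t\in J$ with $\rho(t)\le\delta$. Put
$$
\kappa_0(u)=\sum_i\gamma_iu_i,
$$
where $\gamma_i\in\frac1D\Z$ is the exponent of $y$ in $P_i$. By the prepared forms of $f$ and the $P_i$, and by Lemma \ref{lem:unit}c, the function $\ell(t+w)-\kappa_0w$ extends to the strip $|{\rm Re}\,w|<1$ with period $2\pi iD$. Hence
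$$
\kappa_0=\frac1{2\pi D}\int_0^{2\pi D}\ell'(t+i\vartheta)\,d\vartheta.
$$
The identity $\ell'=\pm a e^h$ persists on the strip by analytic continuation. As $a\le K$, Lemma \ref{lem:unit}c shows that the integrand is $\ell'(t)+O(\rho(t))$. Therefore
\begin{equation}\label{eq:residue}
\ell'(t)=\kappa_0(u)+O(\rho(t)).
\end{equation}
In particular $|\kappa_0(u)|\le C$, so (\ref{eq:residue}) also holds at the points where $\rho>\delta$.

For admissible $z$, the number $\kappa_0(u)$ lies in a fixed translate of $\frac1D\Z$. Being bounded, it takes only finitely many values. We split the base according to these values and discard the remainder, which contains no admissible $z$. Each resulting band is monomial with $\kappa=\kappa_0+\gamma$.
\end{proof}

\begin{remark}
The last paragraph is the only place in the proof of Theorem \ref{thm:main} where the counts must be integers. For real $u$, the integral $\int_\alpha^1y^{u-1}dy$ changes its behavior along the curve $u\log(1/\alpha)=1$, which is not tame.
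\end{remark}

\section{Uniform Quadrature Rules}\label{sec:quad}

In this section, we prove the following general form of our main theorem.

\begin{thm}\label{thm:general}
Let $L(z,\omega)$ be a kernel and $W(z,\omega)$ a weight of degree $m$, where $\omega\in\R^d$. Put
$$
I(z)=\int_{\R^d}L(z,\omega)W(z,\omega)\,d\omega.
$$
There are a constant $C$ and finitely many pairs, each consisting of a tame map $\omega_\nu(z,\tau)$ and a weight $W_\nu(z,\tau)$ of degree at most $m+d$, with the following properties.
\begin{enumerate}
\item[a.] If $W_\nu(z,\tau)>0$, then $W(z,\omega_\nu(z,\tau))>0$.
\item[b.] For each $0<\eps<\frac12$, there is a list of at most $C\log^{2d}(1/\eps)$ pairs $(\nu_j,\tau_j)$ such that, for all admissible $z$ with $I(z)<\infty$,
$$
e^{-\eps}I(z)\le\sum_jW_{\nu_j}(z,\tau_j)\,L\big(z,\omega_{\nu_j}(z,\tau_j)\big)\le e^\eps I(z).
$$
\end{enumerate}
\end{thm}

We begin with $d=1$. Since the integrand is non-negative, it is enough to approximate its integral over each band of Proposition \ref{prop:types}. Fix such a band and an admissible $z$ with $I(z)<\infty$. Write
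$$
LW\,dy=G(t)\,dt,\qquad G=e^{\Phi}b,\qquad b=b_1\cdots b_m.
$$
Because $b_l\ge1$ on $J$, the second bound in (\ref{eq:holo}) gives
\begin{equation}\label{eq:slow}
|b(w)|\le b(t)\,(1+C|w-t|)^m\qquad\mbox{for } t\in\bar J,\ w\in J_\delta.
\end{equation}

Let $T$ be a large integer. We will achieve relative error $O(e^{-cT})$ with $O(T^2)$ terms. Fix a large constant $C_0$, and call an interval $[y_1,y_2]\subset[\alpha,\beta]$ \emph{short} if
$$
0<y_1<y_2\le2y_1\quad\mbox{and}\quad\frac{y_2-y_1}{y_1}\Big(1+\max_{[y_1,y_2]}v\Big)\le C_0T.
$$

\begin{lem}\label{lem:gauss}
There is an integer $n=O(T)$ such that, on every short interval, the $n$-point Gauss--Legendre rule computes $\int LW\,dy$ with relative error at most $e^{-T}$.
\end{lem}
\begin{proof}
Consider the complex neighborhood of $[y_1,y_2]$ of radius $\delta(y_2-y_1)/4$. The logarithm maps it into $J_\delta$, onto a set of diameter $O((y_2-y_1)/y_1)$. By (\ref{eq:holo}) and (\ref{eq:slow}), the function $LW=e^\Phi b/y$ is holomorphic on this neighborhood, with modulus at most
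$$
H=e^{CT}\inf_{(y_1,y_2)}LW.
$$
The neighborhood contains an ellipse with foci $y_1,y_2$ whose shape depends only on $\delta$. The classical bound for Gauss quadrature \cite[Theorem 4.5]{T} then says that the error is at most $C(y_2-y_1)He^{-cn}$. Take $n$ to be a large multiple of $T$.
\end{proof}

Each term of this rule is the value of $L$ at the node $y_*=y_1+\tau_1(y_2-y_1)$, multiplied by
\begin{equation}\label{eq:gaussterm}
\tau_2\,(y_2-y_1)\,W(y_*).
\end{equation}
The numbers $\tau_1\in(0,1)$ and $\tau_2>0$ do not depend on $z$. So if $y_1,y_2$ are tame, the node is tame and lies in the band, and (\ref{eq:gaussterm}) is a weight of degree $m$.

\begin{proof}[Proof of Theorem \ref{thm:general} for $d=1$]
We split a steep band into the parts $\{v<T\}$ and $\{v\ge T\}$. Their fibers are intervals whose endpoints are tame in $(z,T)$. Let $(\alpha,\beta)$ denote the interval under consideration.

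On a part of a steep band, let $y_0$ be the endpoint toward which $\Phi$ increases. On a monomial band, let $y_0=\beta$ if $\kappa>0$ and $y_0=\alpha$ if $\kappa<0$. In all these cases $0<y_0<\infty$, since otherwise $G$ would be bounded below on a half-line and $I(z)$ would be infinite. Put $t_0=\log y_0$.

\medskip
\noindent\textbf{Case 1: a monomial band with $\kappa\neq0$, or the part $\{v<T\}$.}

Here $\Phi(t)\le\Phi(t_0)-c|t-t_0|+C$; on a monomial band this follows from $\int\rho\le2D$. With (\ref{eq:slow}), we obtain
$$
G(t)\le C\,G(t_0)\,e^{-c|t-t_0|}.
$$
Since $|\Phi'|\le CT$, we also have $G(t)\ge cG(t_0)$ for $|t-t_0|\le1/T$. Hence the points with $|t-t_0|>T\log2$, if there are any, contribute a fraction $O(Te^{-cT})$ of the integral. The remaining points are covered by the intervals
$$
[2^jy_0,2^{j+1}y_0]\cap[\alpha,\beta],\qquad-T\le j<T.
$$
Those of positive length are short, and we apply Lemma \ref{lem:gauss} to each of them.

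\medskip
\noindent\textbf{Case 2: the part $\{v\ge T\}$.}

Let $v_0=v(t_0)\ge T$. We keep only the interval
$$
E=\{y\in[\alpha,\beta]:|y-y_0|\le y_0T/(2v_0)\}.
$$
It lies on one side of $y_0$, so its endpoints have ratio at most $2$. Thus $v\asymp v_0$ on $E$, the interval is short, and Lemma \ref{lem:gauss} applies.

Suppose $E\neq[\alpha,\beta]$, and let $t_1$ correspond to its other endpoint. Then $|t_1-t_0|\asymp T/v_0$, and $|\Phi'|\asymp v_0$ between these points. Hence
$$
\int_ELW\,dy\ge c\,G(t_0)/v_0,\qquad G(t_1)\le Ce^{-cT}G(t_0).
$$
Beyond $t_1$, the function $\Phi$ decreases at rate at least $cv_0$ over the first unit of length, and at rate at least $c$ afterwards. By (\ref{eq:slow}), the omitted integral is at most
$$
C\,G(t_1)\big(v_0^{-1}+e^{-cv_0}\big)\le C\,G(t_1)/v_0.
$$
This is a fraction $O(e^{-cT})$ of the integral over $E$.

\medskip
\noindent\textbf{Case 3: a monomial band with $\kappa=0$.}

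Now $\Phi$ has bounded oscillation, so $I(z)<\infty$ forces $0<\alpha<\beta<\infty$. If $\beta/\alpha\le2^{2T+2}$, we cut $[\alpha,\beta]$ at the points $2^j\alpha$ into $O(T)$ short intervals. Otherwise, put $y_1=2^T\alpha$ and $y_2=2^{-T}\beta$, and cut $[\alpha,y_1]$ and $[y_2,\beta]$ dyadically into short intervals.

Between $y_1$ and $y_2$, we have $\int\rho\,dt=O(2^{-T/D})$. So on this range, up to additive errors $O(2^{-T/D})$, the function $\Phi$ is constant and each $b_l$ is the affine function of $t$ which interpolates its values at the endpoints. As $b_l\ge1$, these errors change $G$ by a factor $1+O(2^{-T/D})$. We multiply out the affine functions and evaluate the resulting beta integrals. Up to the same factor, $\int_{y_1}^{y_2}LW\,dy$ equals
$$
L(y_1)\;y_1A(y_1)\log\frac{y_2}{y_1}\sum_{S\subset\{1,\dots,m\}}\frac{|S|!\,(m-|S|)!}{(m+1)!}\prod_{l\in S}\log B_l(y_1)\prod_{l\notin S}\log B_l(y_2).
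$$
Since $y_2/y_1>4$, this is $L(y_1)$ times a sum of $2^m$ weights of degree $m+1$.

\medskip
Altogether we have used $O(T)$ short intervals with $O(T)$ nodes each, and boundedly many further terms. Let $\tau$ list the numbers $T,2^T,2^j,\tau_1,\tau_2$, now regarded as independent real variables. Every endpoint, node and case distinction above is tame in $(z,\tau)$. We set a weight equal to zero where its case does not apply, where its formula is not defined or not positive, or where its node lies outside the band. In this way all terms come from finitely many pairs satisfying (a), and the list of values of $\tau$ does not depend on $z$. Taking $T=\lceil C_1\log(1/\eps)\rceil$ with $C_1$ large proves (b).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:general} for $d>1$]
Write $\omega=(\omega',x)$, and apply the case $d=1$ to $x$, with parameters $(z,\omega')$. We obtain finitely many pairs $x_\nu(z,\omega',\tau)$, $W_\nu(z,\omega',\tau)$. Each function
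$$
L_\nu(z,\tau,\omega')=L\big(z,\omega',x_\nu(z,\omega',\tau)\big)
$$
is a kernel in $\omega'$ with parameters $(z,\tau)$. Apply the induction hypothesis to the pairs $(L_\nu,W_\nu)$. Because $\tau$ is kept as a parameter, this is done finitely many times, and before $\eps$ is chosen.

Now let $\eps$ be given, and let $z$ be admissible with $I(z)<\infty$. By Tonelli's theorem, the integral over $x$ is finite for almost all $\omega'$. Integrating the one-dimensional inequalities over $\omega'$ shows that $I(z)$ is within a factor $e^{\eps/2}$ of a sum of $O(\log^2(1/\eps))$ integrals
$$
\int L_{\nu_j}(z,\tau_j,\omega')\,W_{\nu_j}(z,\omega',\tau_j)\,d\omega'.
$$
These are non-negative, hence all finite. Each is approximated within a factor $e^{\eps/2}$ by $O(\log^{2d-2}(1/\eps))$ terms, which proves (b). Property (a) is inherited, and the degree of the weights grows by at most one for each variable.
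\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $u^0=0$ and $f=0$. Let $P_i=p_i$ at points of $\Omega$ where $p_i>0$, and $P_i=1$ elsewhere. Let $W(u,\omega)=\varphi(\omega)$ if $\omega\in\Omega$ and $p_i(\omega)>0$ for all $i$ with $u_i\ne0$, and let $W=0$ otherwise. For $u\in\N^k$, we have $I(u)=Z(u)\le\int\varphi<\infty$. By Theorem \ref{thm:general}a, each node of positive weight lies in $\Omega$, and the kernel agrees there with the likelihood. Nodes of weight zero may be moved to a fixed point of $\Omega$.
\end{proof}

\begin{example}
Consider a centered Gaussian model with tame covariance matrix $\Sigma(\omega)$, such as factor analysis or a latent tree model. Let $s$ be the scatter matrix of $N$ observations. The likelihood is a kernel with
$$
u_1=N,\qquad P_1=\det(2\pi\Sigma)^{-1/2},\qquad f=-\tfrac12{\rm tr}(s\Sigma^{-1}).
$$
So Theorem \ref{thm:general} approximates the marginal likelihood uniformly over all samples for which it is finite, even when $\Omega$ is unbounded. Gaussian, Wishart and Dirichlet priors can be absorbed into the kernel, with $u^0$ holding any fixed real exponents. \qed
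\end{example}

\begin{remark}
The coefficients of the polynomials which define $p$, $\varphi$ and $\Omega$ may be included among the parameters $s$. A single rule then serves all polynomial models of a given format. In particular, $C$ depends only on $d$, $k$, and the number and degrees of these polynomials.
\end{remark}

\section{Learning Coefficients}\label{sec:learn}

In this section, we derive Theorem \ref{thm:random} by following each term of (\ref{eq:main}) along a family of tables. The model is proper, and tame means subanalytic. We start with a crude bound.

\begin{lem}\label{lem:crude}
For all tables of large size $N$, we have $N^{-C}\le Z(u)/\hat L(u)\le C$.
\end{lem}
\begin{proof}
The upper bound is clear. By the {\L}ojasiewicz inequality, there is $a>0$ such that $|p_i(\omega)-p_i(\omega')|\le|\omega-\omega'|^a$ for nearby points of $\Omega$.

For $x\in\Omega$ and $r>0$, take the supremum of all $r'\le1$ such that $B(x,r)\cap\Omega$ contains a ball of radius $r'$ on which $\varphi,p_1,\dots,p_k\ge r'$. The infimum of this quantity over $x$ is a tame function of $r$. It is positive, as we see from properness by covering $\Omega$ with finitely many balls of radius $r/2$ centered in $\Omega$. Hence it exceeds $r^b$ for small $r$, with some $b>a$.

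Put $r_j=N^{-c_j}$, where $c_0=1$ and $ac_{j+1}=bc_j+1$. The $k+1$ intervals $(r_j^b,Nr_j^a)$, $0\le j\le k$, are disjoint. If $\hat\omega$ maximizes the likelihood, one of these intervals contains none of the numbers $p_i(\hat\omega)$. Let $r$ be the corresponding $r_j$, and choose a ball of radius $r^b$ in $B(\hat\omega,r)\cap\Omega$ as above. On this ball, $p_i\ge p_i(\hat\omega)$ if $p_i(\hat\omega)\le r^b$, and $p_i\ge(1-1/N)p_i(\hat\omega)$ if $p_i(\hat\omega)\ge Nr^a$. Thus $L\ge\hat L/4$ there, and $Z\ge cr^{b(d+1)}\hat L$.
\end{proof}

\begin{lem}\label{lem:mle}
There are finitely many tame maps $\hat\omega_j$ from tame subsets of $\R^k$ to $\Omega$, such that $p_i(\hat\omega_j(u))>0$ whenever $u_i\neq0$, and $\hat L(u)=\max_jL(u,\hat\omega_j(u))$ for every table $u$.
\end{lem}
\begin{proof}
Partition $\Omega$ into $C^1$ cells on which each $p_i$ is $C^1$ and either positive or zero. For a cell $S$, consider the pairs $(u,\omega)\in\R^k\times S$ such that $p_i(\omega)>0$ whenever $u_i\ne0$, and $\sum_{u_i\ne0}u_i\,dp_i/p_i$ vanishes on $T_\omega S$. This set is tame, so we decompose it into cells. The fiber of such a cell over $u$ is connected by piecewise $C^1$ paths, and hence $L(u,\cdot)$ is constant on it. Choose a tame section of each cell over its projection to $\R^k$. Since $\hat L(u)>0$, every maximizer belongs to one of these fibers.
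\end{proof}

Next, we recall Puiseux expansion with parameters. Let $g(N,\xi)$ be tame, with $\xi\in\R^n$. After removing a closed tame set of lower dimension from $\R^n$, on each remaining component $O$ we have either $g=0$ or
\begin{equation}\label{eq:puiseux}
g=N^{r}H(\xi,N^{-1/D}),\qquad r\in\tfrac1D\Z,
\end{equation}
for large $N$, locally uniformly in $\xi$. Here $H$ is analytic and non-zero near $O\times\{0\}$. To see this, apply Theorem \ref{thm:prep} in the variable $N$ and consider the bands which are unbounded above. Remove the points where their coefficients, centers or lower boundaries fail to be analytic, and the boundaries of the bases and of $\{a=0\}$. The components of $\psi$ with positive exponent vanish, and the others are analytic in $(\xi,N^{-1/D})$. The same argument shows that one $D$ works for all members of a tame family of functions.

\begin{prop}\label{prop:arcs}
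Let $u(N,\xi)\in\R^k$ be tame, with coordinate sum $N$. There are a null set $\mathcal N\subset\R^n$, empty if $n=0$, and a finite set $\mathcal F\subset\Q_{\ge0}\times\{1,\dots,d+1\}$ with the following property. Suppose that $\xi_N\to\xi\notin\mathcal N$ and that each $u_N=u(N,\xi_N)$ is a table. Then
$$
Z(u_N)/\hat L(u_N)\sim e^{\eta}N^{-\lambda}(\log N)^{\theta-1},
$$
where $(\lambda,\theta)\in\mathcal F$ and $\eta\in\R$ depend only on $\xi$. One set $\mathcal F$ serves all members of a tame family of maps $u$.
\end{prop}
\begin{proof}
Fix $\eps$, take the rule (\ref{eq:main}), and add the maps of Lemma \ref{lem:mle} as extra nodes. Apply (\ref{eq:puiseux}) to the $u_i$, to the $p_i$ at all nodes, to the tame functions in the weights, and to the indicator functions of the domains of the $\hat\omega_j$. Work on one component $O$. Discard the original nodes whose weights vanish there, and the extra nodes which are undefined there.

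At each remaining node, $p_i>0$ unless $u_i$ vanishes identically. Let $r_{ij}$ be the exponent of $p_i$ at the $j$-th node. The log likelihood at this node is
$$
\ell_j=R_j\log N+S_j,\qquad R_j=\sum_{u_i\neq0}r_{ij}u_i.
$$
Both $R_j$ and $S_j$ are Laurent series in $N^{-1/D}$, with finitely many positive powers of $N$. Their coefficients are analytic on $O$, and they converge locally uniformly for large $N$.

Consider a difference $\ell_j-\ell_{j'}=R\log N+S$. Suppose first that some positive power of $N$ occurs in $R$ or $S$. We add to $\mathcal N$ the zero set of the dominant coefficient. Then, along our sequence, $\ell_j-\ell_{j'}$ tends to $+\infty$ or $-\infty$ at least as fast as a power of $N$, with a sign determined by $\xi$.

If no positive power occurs, then $R$ and $S$ converge to limits $R_0(\xi)$ and $S_0(\xi)$. Since $u_N$ is a table, $R$ takes values in $\frac1D\Z$, so it is eventually equal to its limit. Hence
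$$
\ell_j-\ell_{j'}=R_0(\xi)\log N+S_0(\xi)+o(1),\qquad R_0(\xi)\in\tfrac1D\Z.
$$

By Lemma \ref{lem:mle}, $\log\hat L=\max_j\ell_j$. All the differences have limits in $[-\infty,\infty]$, so $\log\hat L=\ell_{j_0}+o(1)$ for an index $j_0$ determined by $\xi$. By (\ref{eq:puiseux}), each remaining weight is asymptotic to an expression
\begin{equation}\label{eq:shape}
c\,N^{-a}(\log N)^b,\qquad c>0,\quad a\in\tfrac1D\Z,\quad b\in\{0,\dots,d\},
\end{equation}
which depends only on $\xi$. After division by $\hat L$, each term of (\ref{eq:main}) is therefore either smaller than every power of $N$, or asymptotic to an expression (\ref{eq:shape}). By Lemma \ref{lem:crude}, terms of the second kind exist. As the terms are positive, their sum is asymptotic to $c_\eps N^{-\lambda}(\log N)^{\theta-1}$ with $c_\eps>0$. The same lemma gives $\lambda\in[0,C]\cap\frac1D\Z$.

Now let $\eps=\frac13,\frac14,\dots$, and let $\mathcal N$ be the union of all the sets removed. By (\ref{eq:main}), the pair $(\lambda,\theta)$ does not depend on $\eps$, so it lies in the finite set found for $\eps=\frac13$. The upper and lower limits of $N^\lambda(\log N)^{1-\theta}Z/\hat L$ lie between $e^{-\eps}c_\eps$ and $e^{\eps}c_\eps$ for each $\eps$. Hence they are positive and both equal $\lim c_\eps$. The last claim holds because $D$ is uniform in tame families.
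\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:random}]
By tameness, each $q_i(N)$ and each $Nq_i(N)$ has a limit in $[0,\infty]$. Relabel the states so that $\lim q_k>0$, and so that among the indices $i<k$, we have $Nq_i\to\infty$ exactly for $i\le n$. Write
$$
u_i=Nq_i+\sqrt{Nq_i}\,\xi_i\quad(i\le n),\qquad u_i=\mu_i\quad(n<i<k),\qquad u_k=N-\sum_{i<k}u_i.
$$
This is a tame function of $(N,\xi,\mu)$.

By the normal and Poisson limit theorems for multinomial vectors, the coordinates $(\xi_N,\mu_N)$ of $u_N$ converge jointly in law to a pair $(\xi,\mu)$. The entries of $\mu$ are Poisson, possibly with mean zero. The vector $\xi$ is Gaussian with covariance $\lim(\delta_{ij}-\sqrt{q_iq_j})$, which is non-singular because $\lim q_k>0$. By Skorokhod's representation theorem, we may assume that the convergence is almost sure. Then $\mu_N=\mu$ for large $N$.

Apply Proposition \ref{prop:arcs} for each of the countably many values of $\mu$. Almost surely, $\xi$ avoids all the exceptional null sets, and the expansion follows. The quantities $\lambda,\theta,\eta$ are measurable, being successive limits of measurable functions.
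\end{proof}

\begin{example}\label{ex:random}
We adapt the example in \cite[\S5]{W2} by adding a boundary. Let $k=3$ and let $q$ be uniform. The function $\frac13\sum\log p_i$ is a submersion at each positive point of $\Delta_2$ other than $q$. So we can choose a positive analytic arc $p(\omega)$, $0\le\omega\le c$, with $p'(0)\neq0$, on which this function equals a constant minus $\omega^4$. Take the uniform prior. The unique optimal distribution is $p(0)$, and
$$
\log L(u,\omega)-\log L(u,0)=-N\omega^4+\sqrt N\big(\zeta_N\omega+O_P(\omega^2)\big),
$$
where $\zeta_N$ converges to a centered Gaussian $\zeta$ of positive variance. If $\zeta<0$, the integral is concentrated within $O(N^{-1/2})$ of the origin. If $\zeta>0$, the substitution $\omega=N^{-1/6}x$ gives the phase $N^{1/3}(\zeta x-x^4+o(1))$, and Laplace's method gives $Z/\hat L\asymp N^{-1/3}$. Thus $\lambda$ is $1/2$ or $1/3$, each with probability one half. \qed
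\end{example}

\section{Applications to Information Criteria}\label{sec:app}

In this section, we first show that the form of Theorem \ref{thm:main} cannot be simplified in general. We then treat a mixture model for which one node does suffice, on the tables that the model fits. We write $U=u/N$, and $\KL$ for the Kullback--Leibler divergence.

\begin{proof}[Proof of Theorem \ref{thm:noBIC}]
Let $\Omega=[-1,2]$ and $p_1(\omega)=\frac12+\frac1{10}(\omega^3-\omega^2)$. The image of $p_1$ is $[0.3,0.9]$, and $p_1$ has a local maximum $\frac12$ at $\omega=0$. Consider the tables with $U_1=\frac12+t/\sqrt N$ and $0\le t\le\log N$. For large $N$ they lie in the model, so $L/\hat L=e^{-N\,\KL(U\|p)}$.

By Pinsker's inequality, $\KL(U\|p)\ge2(U_1-p_1)^2$. On $[-1,\frac12]$, we have $U_1-p_1\ge t/\sqrt N+\omega^2/20$. On $[\frac12,2]$, we have $|U_1-p_1|\ge c|\omega-\hat\omega|$, where $\hat\omega$ is the solution of $p_1=U_1$ near $1$. Therefore
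$$
Z/\hat L\le C\big(N^{-1/4}e^{-2t^2}+N^{-1/2}\big),
$$
and this is $O(N^{-1/2})$ for $t\ge\log N-1$. For bounded $t$, on the other hand, $N\,\KL(U\|p)$ is bounded on $|\omega|\le N^{-1/4}$, so $Z/\hat L\ge cN^{-1/4}$.

We claim that $W$ cannot follow this change. Let $g(N,t)$ be subanalytic, and apply Theorem \ref{thm:prep} in the variable $t$. As $N\to\infty$, each center and each boundary of a piece is either bounded or at least a positive power of $N$ in absolute value. So there is a constant $t_0\geq1$ such that, for large $N$, the range $t_0\le t\le\log N$ lies in a single band, with $y\asymp t$ or $y\asymp|x_0(N)|$. On this range, either $g=0$, or $\log|g|=a\log N+O(\log\log N)$ for a constant $a$.

Apply this to all the tame functions in $W$. If $W$ vanishes on the range, the error is infinite. Otherwise, since each $\log B_l$ lies between $1$ and $C\log N$, we get $\log W=a\log N+O(\log\log N)$ throughout the range, for some constant $a$. Now compare a table with $t\in[t_0,t_0+1]$ and a table with $t\in[\log N-1,\log N]$. Their values of $\log(Z/\hat L)$ differ by at least $\frac14\log N-O(1)$. One of them must have the stated error.
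\end{proof}

\begin{remark}
Nor can a fixed finite rule always have relative error tending to zero uniformly as $N\to\infty$. Take $p_1=\omega$ on $[0,\frac12]$, with $\varphi=1$ and $U_1=\frac12+t/\sqrt N$. Then $\sqrt N\,Z/\hat L$ converges to $\int_t^\infty e^{-2x^2}dx$, locally uniformly in $t$. A finite rule is definable in the o-minimal structure $\R_{\rm an,exp}$. In such a structure, a definable family of functions of $t$ converges to a definable limit, locally uniformly off a finite set. But the error function is not definable in $\R_{\rm an,exp}$ \cite[Theorem 5.11]{DMM}.
\end{remark}

We now turn to the mixture of two independence models for $m\times n$ tables, where $m,n\ge3$:
$$
p_{ij}=t\,a_ib_j+(1-t)\,c_id_j,\qquad t\in[0,1],\quad a,c\in\Delta_{m-1},\quad b,d\in\Delta_{n-1}.
$$
The prior is uniform. For $m=n=3$, Lin \cite[Theorem 5.1]{Lin} found $\lambda=5/2$ at positive matrices of rank one, and $\lambda=7/2$ at positive matrices of rank two. A direct computation shows that Pearson's statistic for independence,
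$$
X^2=N\sum_{i,j}\frac{(U_{ij}-U_{i+}U_{+j})^2}{U_{i+}U_{+j}},
$$
supplies the algebraic weight which joins these two values.

\begin{prop}\label{prop:mixture}
Fix $\delta,R>0$. Uniformly over tables with all $U_{ij}\ge\delta$ and $N\min_\omega\KL(U\|p(\omega))\le R$,
$$
\log Z(u)=\log\hat L(u)-\frac{m+n-1}2\log N-\frac{m+n-4}2\log(1+X^2)+O(1).
$$
\end{prop}
\begin{proof}
For a probability matrix $q$, let $S(q)=(q_{ij}-q_{i+}q_{+j})$, and let $\sigma(q)$ be its Frobenius norm. Let $\pi$ be the image of the prior under $p$. We claim that, for $q$ in the model with entries at least $\delta/2$, and for $0<r\le1$,
\begin{equation}\label{eq:ball}
\pi(B(q,r))\asymp r^{m+n-1}\Big(\frac r{r+\sigma}\Big)^{m+n-4},\qquad\sigma=\sigma(q).
\end{equation}
The two margins and $S$ form bi-Lipschitz coordinates on the simplex. On the parameter space, we use $t$, the two margins, $x=a-c$ and $y=b-d$. This change of variables has constant Jacobian, and $S=t(1-t)xy^T$. Put $s=t(1-t)|x||y|$.

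For the upper bound, the margins contribute $O(r^{m+n-2})$. The directions of $x$ and $y$ must lie, up to sign, within $O(r/(r+\sigma))$ of the singular vectors of $S(q)$, with no constraint if $\sigma=0$. This gives the second factor in (\ref{eq:ball}). Finally, $|s-\sigma|=O(r)$. For $t\in[\frac14,\frac34]$, this confines $|x|$ to a set of measure $O(r/|y|)$. For the other $t$, it confines $t$ to a set of measure $O(r/(|x||y|))$. Both bounds are integrable in the remaining variables, because $x$ and $y$ range over bounded sets in spaces of dimension at least two. This gives the last factor $r$.

For the lower bound, we may assume that $r$ is small. Suppose first that $\sigma\le\sigma_0$, where $\sigma_0$ is small in terms of $\delta$. Take $|x|,|y|\in[\delta/8,\delta/4]$ and margins close to those of $q$. Every $t\in[0,1]$ then gives a point of the parameter space, and $s$ is a Lipschitz function of $t$ whose range contains $[0,\delta^2/256]$. So we may restrict the margins, the directions and $t$ to sets of the sizes found above, with small constants, and obtain the lower bound.

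Suppose instead that $\sigma\ge\sigma_0$, so that $q$ has rank two. Its normalized columns lie on a segment in the open simplex. Extending this segment slightly and taking its endpoints as $a$ and $c$, we obtain a preimage of $q$ in the interior of the parameter space, with $x,y\neq0$. There $p$ is a submersion to the manifold of rank two matrices with sum one, which has dimension $2m+2n-5$. By compactness of the set of such $q$, the measure $\pi(B(q,r))$ is at least a constant times $r^{2m+2n-5}$. This proves (\ref{eq:ball}).

We may assume that $N$ is large. Let $q$ be a maximum likelihood distribution. By Pinsker's inequality, $|U-q|=O(N^{-1/2})$, so (\ref{eq:ball}) applies to $q$. The same inequality gives $L/\hat L\le Ce^{-N|p-q|^2/C}$ everywhere, while $L/\hat L$ is bounded below where $|p-q|\le N^{-1/2}$. The upper bound in (\ref{eq:ball}) also holds for $r>1$. Summing over shells of width $N^{-1/2}$, we conclude that $Z/\hat L\asymp\pi(B(q,N^{-1/2}))$. Lastly, $1+N\sigma(q)^2\asymp1+N\sigma(U)^2\asymp1+X^2$.
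\end{proof}

For large $R$ and $N$, the hypotheses hold with probability close to one, uniformly over true distributions in the model with entries at least $2\delta$. No choice between rank one and rank two has to be made.

The table of 132 patients in \cite[\S5]{Lin} has $\log\hat L=-258.83$ and $X^2=35.17$. Proposition \ref{prop:mixture} gives the estimate $-274.62$. The exact value reported there is $-273.19$, the learning coefficient $7/2$ gives $-275.92$, and the BIC gives $-280.80$. All three estimates omit a bounded term, so this comparison is only an illustration. Theorem \ref{thm:main} says that the omitted term can be recovered to any accuracy, by a rule whose size does not depend on the table.

\end{document}
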